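# Overcomplete ReLU Auto-Encoders Revisited: A Short Proof of Fast SGD Convergence from Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Demystifying overcomplete nonlinear auto-encoders* [D18] asserts that a wide ReLU auto-encoder, randomly initialized and trained by norm-controlled SGD, recovers a 1-sparse dictionary at rate $O(1/t)$. The theorem is false as printed, so it cannot be proved in that form. Its algorithm differs in two places from the recursion that its proof analyzes, and three of its estimates need correction. We give a counterexample for each of these five points.

We then give a short, self-contained proof of the corrected theorem. It keeps the original ranges of incoherence, noise norm, row norm and confidence, and it implies the original error bound under the original condition on the step-size offset. The main simplification is to treat the error as the distance from a dictionary item to a line, which removes the normalization from the calculation. The only probabilistic inequalities in the proof are Markov's inequality and the union bound.

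## 1 Introduction

A weight-tied ReLU auto-encoder of width $n$ has a matrix $W$ with rows $w_1,\dots,w_n\in\mathbb R^d$, and biases $b_1,\dots,b_n$. It reconstructs an input $x$ as

$$\hat x=\sum_{s=1}^n \max\{a_s(x),0\}\,w_s,\qquad a_s(x)=\langle w_s,x\rangle+b_s .$$

Neuron $s$ *fires* on $x$ if $a_s(x)>0$.

**Stochastic gradients.** The negative gradient of $\frac12\|x-\hat x\|^2$ in $w_s$ is

$$G_s=1_{\{a_s>0\}}\big(\langle r,w_s\rangle x+a_s r\big),\tag{1}$$

where $r=x-\hat x$ is the *shared residual*. With the neuron's *own residual* $r=x-a_sw_s$, the same formula gives the negative gradient of the error made by that neuron alone. The two agree when only one neuron fires.

**The claimed guarantee.** Theorem 1 of [D18] concerns $k$ dictionary items of incoherence $\lambda$, rows of norm $c$, and step sizes $c'/(t_o+t)$. It first bounds the probability of a successful Gaussian or data initialization. It then assumes

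$$0<\delta<n/e,\qquad t_o\ge 192\,c'^2B^2\lambda^{-2}\ln^2(n/\delta),\tag{2}$$

and $c'>2kc$, where $B$ is an unspecified constant that may depend on $c$ and the noise bound. Given success, it asserts that on an event $F^t$ of probability at least $1-\delta$ the recovery error $\Theta_t$ obeys

$$E[\Theta_t\mid F^t]\le\Big(\frac{t_o+1}{t_o+t+1}\Big)^4\frac{\lambda^2}2+\frac{c'^2B}{3}\Big(1+\frac1{t_o+1}\Big)^{\frac{2c'}{kc}+1}\frac1{t_o+t+1}.\tag{3}$$

We answer two questions.

- What has to change for this statement to be true?
- How little machinery suffices to prove it?

## 2 Preliminaries

**Notation.** Superscripts on weights and biases denote time. We write $E_t$ for expectation given the initialization and the training samples $x_0,\dots,x_{t-1}$. For $w\ne0$ and a unit vector $w^*$, the squared sine of their angle is

$$\Delta(w,w^*)=1-\frac{\langle w,w^*\rangle^2}{\|w\|^2}=\min_{\mu\in\mathbb R}\|w^*-\mu w\|^2 .\tag{4}$$

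### 2.1 Norm-controlled SGD training

Algorithm 1 is the recursion on which the calculations of [D18] are carried out. As in that paper, the bias update uses an exact expectation.

> **Algorithm 1.** Do the following for each of the $n$ neurons. All neurons see the same fresh samples $x_0,x_1,\dots$
>
> *Initialization.* Draw $g$ from $N(0,I)$ or from the data distribution, independently across neurons. Set $w^0=cg/\|g\|$ and $b^0=(c^{-2}-1)\langle w^0,Ex\rangle$.
>
> *Step $t\ge0$.* Let $\eta_t=c'/(t_o+t)$, and evaluate (1) at $x_t$ with the neuron's own residual to obtain $G^t$. Set
> $$w^{t+1}=c\,\frac{w^t+\eta_tG^t}{\|w^t+\eta_tG^t\|},\qquad b^{t+1}=(c^{-2}-1)\,\big\langle w^{t+1},\,E_x[x\mid a^t(x)>0]\big\rangle .$$

A neuron whose update is undefined is left unchanged. This will not happen to the neurons we track while we track them.

### 2.2 The dictionary model

The dictionary consists of $k\ge2$ unit vectors $w_1^*,\dots,w_k^*$ with

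$$|\langle w_i^*,w_j^*\rangle|\le\lambda\quad(i\ne j),\qquad 0<\lambda\le\frac1{8k}.$$

A sample is $x=w_J^*+\epsilon$, with $J$ uniform on $[k]$. Given $J$, the noise satisfies

$$E\epsilon=0,\qquad E\epsilon\epsilon^T=\sigma^2I,\qquad \|\epsilon\|\le\frac{\sqrt{1-\lambda^2}}{6k}.$$

We do not impose the further assumption $\sigma^2\le\lambda/(2\sqrt2\,d)$ made in [D18].

## 3 Main results

The error measure and the notion of success are those of [D18]. The error is

$$\Theta_t=\frac1k\sum_{j=1}^k\min_{s\in[n]}\Delta(w_s^t,w_j^*).$$

The *cap* of item $j$ is the set of nonzero $w$ with $\langle w,w_j^*\rangle\ge\|w\|\sqrt{1-\lambda^2/2}$. An initialization is *successful* if each of the $k$ caps contains a row.

**Theorem 1.** *Let $\frac32\le c\le\sqrt{6k}$ and $\delta>0$. Run Algorithm 1 with*

$$\beta:=\frac{2c'(1-\lambda^2)}{kc^2}>1,\qquad t_o\ge\frac{1000\,c'^2}{\lambda^2}\max\Big\{1,\ln\frac1\delta\Big\}.$$

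*(a) Gaussian initialization succeeds with probability at least $1-k\exp\{-\frac n{2d}(\lambda/\sqrt2)^{d-1}\}$.*

*(b) Data initialization succeeds with probability at least $1-k\exp\{-\frac nk(1-2d\sigma^2/\lambda^2)\}$.*

*(c) Conditionally on success, there is an event $F$ with $\Pr(F)\ge\max\{1-\delta,\frac12\}$ such that, for all $t\ge0$,*

$$E[\Theta_t\mid F]\le\frac{\lambda^2}2\Big(\frac{t_o}{t_o+t}\Big)^{\beta}+\frac{400\beta}{\beta-1}\cdot\frac{c'^2}{t_o+t}.$$

*In particular, if $c'\ge2kc^2/(1-\lambda^2)$, then (2) implies (3), with $F^t=F$ and the absolute constant $B=2000$.*

**Interpretation.** The requirement on $t_o$ is weaker than (2): it has a single logarithm and does not involve the width. If $\sigma^2\le\lambda^2/(4d)$, part (b) gives $1-ke^{-n/(2k)}$. A width of order $k\log k$ then suffices, where [D18] asks for order at least $k^3$.

The theorem also covers the shared residual once duplicate neurons are removed. This does not require knowing $k$.

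**Corollary 1.** *If $n=k$, part (c) also holds with the shared residual. If $\|\epsilon\|\le\lambda/\sqrt2$ almost surely, a successful initialization with exactly $k$ rows is obtained, with probability at least $1-ke^{-N/k}$, as follows. Scan $N$ samples, and keep a sample when its cosine with every previously kept one is below $\frac12$.*

**Relation to the printed statement.** There are five corrections. The first two only make the algorithm agree with the analysis in [D18].

| | Printed in [D18] | Here | Origin in [D18] |
|---|---|---|---|
| (i) | Shared residual | Own residual, or $n=k$ | The proof of Theorem 2 uses $r=x-aw$. |
| (ii) | Bias uses $E[x1_{\{a>0\}}]$ | Bias uses $E[x\mid a>0]$ | The proof of Lemma 4 equates the two. |
| (iii) | $c'>2kc$ | $c'\ge2kc^2/(1-\lambda^2)$ for (3) | Theorem 2 states a factor $c^{-1}$, but its proof derives $c^{-2}$. |
| (iv) | Gaussian bound $1-ke^{-n(\lambda/\sqrt2)^{d-3}}$ | Part (a) | The proof of Lemma 1 moves the cap height into a denominator. |
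| (v) | Data bound tends to 1 as $n\to\infty$ if $\sigma^2\le\lambda/(2\sqrt2d)$ | Part (b) | The proof of Lemma 2 bounds the squared noise norm by $\lambda/\sqrt2$ where it needs the norm. |

None of these corrections can be dropped.

**Proposition 1.** *Fix any $B>0$. Restoring any one of the five printed entries makes the theorem false, within the model of [D18].*

- *Under (i) or (ii), for any fixed $c'$ and all large $t_o$, the error can stay bounded away from zero with probability bounded away from zero.*
- *Under (iii), the bound (3) fails for every $c'\in(2kc,2kc^2)$. The rate $O(1/t)$ itself fails if $c'<kc^2/2$, which $c'>2kc$ permits when $c>4$.*
- *Under (iv) or (v), the claimed success probability can tend to 1 while the true one tends to 0.*

Our thresholds on $c'$, both for (3) and for the rate $O(1/t)$, are therefore optimal up to the factor $(1-\lambda^2)^{-1}\le256/255$.

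## 4 Related works

The closest work is [D18], and we know of no other proof or correction of its theorem. We take from it the division into initialization, firing and convergence, and the observation that a correctly firing neuron behaves like Oja's rule (Oja, 1982). Our Lemma 2 is its firing argument in condensed form, with the same constants.

For related sparse models, Rangamani et al. (2017) show that the expected gradient is small near the dictionary. Nguyen, Wong and Hegde (2018) prove local convergence to a neighborhood of the dictionary, using population gradients and one neuron per item. Delisle and Tan (2026) note, for TopK auto-encoders, that several misaligned neurons can jointly reconstruct one direction. Our counterexample (i) is a dynamic instance of that effect.

**PCA and stochastic approximation.** Balsubramani, Dasgupta and Freund (2013) analyze incremental PCA through the squared sine and its exponential moments. They also explain why a small step-size constant destroys the $1/t$ rate. Tang and Monteleoni (2017) use a related method for $k$-means, which [D18] adapts. The stopping-time approach that we use is developed by Chou and Wang (2019) and Chou et al. (2020). Pham, Rinaldo and Sarkar (2025) and Bonnerjee and Ramdas (2026) obtain time-uniform bounds from recursions like that of our Lemma 3. The induction in Lemma 5 is classical (Chung, 1954). We claim no novelty for these tools, and we use none of the cited results as a black box.

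**What becomes simpler.** Three parts of the earlier argument disappear.

1. The one-step analysis in [D18] expands a quotient and computes several moments that later cancel. Choosing one value of $\mu$ in (4) gives a quadratic bound valid for any step, and leaves one expectation to compute. The analogous short calculation of Balsubramani et al., for Krasulina's rule, needs a step orthogonal to the iterate.
2. The stability proof in [D18] uses nested conditional measures, time-dependent exponents and a union bound over time. We use one fixed exponent and one application of Markov's inequality.
3. The initialization bounds need no incomplete beta functions and no multinomial or Hoeffding inequality.

## 5 Analysis

### 5.1 Part I: Initialization

**Lemma 1.** *A Gaussian row lies in a given cap with probability at least $\frac1{2d}(\lambda/\sqrt2)^{d-1}$. A data row does so with probability at least $\frac1k(1-2d\sigma^2/\lambda^2)$.*

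### 5.2 Part II: Weights and bias during training

Write $u=w/c$ for the direction of a neuron and $\rho=-b/c$ for its threshold. It fires when $\langle u,x\rangle>\rho$.

**Lemma 2 (Firing).** *Let $u$ be a unit vector with $m=\langle u,w_j^*\rangle>\sqrt{1-\lambda^2}$. Let $\rho$ be either $(1-c^{-2})\langle u,Ex\rangle$ or $(1-c^{-2})m$. Then $\rho>0$, and the neuron fires exactly when $J=j$.*

For the remaining lemmas, assume the hypotheses of Theorem 1. Fix a successful $W^0$, an item $w^*=w_j^*$, and one row in its cap. For this row put

$$\Delta_t=\Delta(w^t,w^*),\qquad \tau=\inf\{t:\Delta_t\ge\lambda^2\}.$$

Let $\kappa=c'^2/t_o$. The definition of $\beta$, with $\beta>1$ and $k\ge2$, gives $c'>c^2>1$ and $\beta<c'$. Therefore

$$c^2\eta_t\le\kappa,\qquad \frac{\beta}{t_o}\le\kappa,\qquad \sum_{t\ge1}\eta_t^2\le\kappa\le\frac{\lambda^2}{1000}.\tag{5}$$

**Lemma 3 (One step).** *We have $\Delta_1\le\lambda^2/2+\kappa$. For $t\ge1$, on the event $\{\tau>t\}$, we have $\Delta_{t+1}\le\Delta_t+\xi_t$, where*

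$$|\xi_t|\le7\lambda\eta_t1_{\{J_t=j\}},\qquad E_t\xi_t\le-\frac{\beta\Delta_t}{t_o+t}+5\eta_t^2 .$$

### 5.3 Part III: Convergence

**Lemma 4 (Stability).** $\ \Pr(\tau<\infty)\le\exp\{-k\lambda^2/(1000\kappa)\}$.

**Lemma 5 (Rate).** *With $K=5\beta/(\beta-1)$, for all $t\ge0$,*

$$E[\Delta_t1_{\{\tau>t\}}]\le R_t:=\frac{\lambda^2}2\Big(\frac{t_o}{t_o+t}\Big)^\beta+\frac{Kc'^2}{t_o+t}.$$

The Appendix deduces Theorem 1 from these lemmas and then proves them. The counterexamples in Section 7.4 play no part in that proof.

## 6 Open problems

With the shared residual, two neurons near the same item can push each other away from it. It would be useful to know whether a sparsity penalty can replace the pruning in Corollary 1. Counterexample (v) shows that data points can miss the caps, but it does not exclude convergence from a larger region. Finally, we have not treated a bias estimated from samples.

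## 7 Appendix

**The update in terms of directions.** Put $\alpha=a/c=\langle u,x\rangle-\rho$ and $h=G/c$. The new direction is that of $u+\eta h$. If the neuron does not fire, then $h=0$. If it fires, its own residual is $r=x-c^2\alpha u$, and (1) gives

$$h=\langle r,u\rangle x+\alpha r=\big(\langle u,x\rangle-(c^2-1)\alpha\big)x-c^2\alpha^2u.\tag{6}$$

***Proof of Theorem 1.*** If each row lies in any given cap with probability at least $p$, then some cap is empty with probability at most $ke^{-np}$. So Lemma 1 gives (a) and (b).

For (c), it suffices to fix a successful $W^0$, since the bounds are uniform and can then be averaged. Choose one row in each cap, and let $F$ be the event that $\tau=\infty$ for all $k$ chosen rows. Put $z=\lambda^2/(1000\kappa)$, so that $z\ge\max\{1,\ln(1/\delta)\}$. By Lemma 4 and $k\le e^{k-1}$,

$$q:=1-\Pr(F)\le ke^{-kz}\le e^{-z}\le\min\Big\{\delta,\frac1{ez}\Big\}\le\frac12 .$$

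The error $\Theta_t$ is at most the average of $\Delta_t$ over the chosen rows. Lemma 5 therefore gives

$$E[\Theta_t\mid F]\le\frac{R_t}{1-q}\le(1+2q)R_t\le\frac{\lambda^2}2\Big(\frac{t_o}{t_o+t}\Big)^\beta+\frac{q\lambda^2t_o+2Kc'^2}{t_o+t}.$$

Here $q\lambda^2t_o\le1000c'^2/e<368c'^2$ and $368+2K\le400\beta/(\beta-1)$. This proves (c).

For the last assertion, (2) with $B=2000$ implies our condition on $t_o$. The condition on $c'$ says that $\beta\ge4$. Then (3) follows from

$$\frac{t_o}{t_o+t}\le\frac{t_o+1}{t_o+t+1},\qquad \frac{400\beta}{(\beta-1)(t_o+t)}\le\frac{1600}{3(t_o+t)}\le\frac{2000}{3(t_o+t+1)}.\qquad\square$$

### 7.1 Part I: Initialization

***Proof of Lemma 1.*** Let $V_d$ be the volume of the unit ball in $\mathbb R^d$. The part of the unit sphere inside a cap projects onto a $(d-1)$-dimensional ball of radius $\lambda/\sqrt2$, so its area is at least $V_{d-1}(\lambda/\sqrt2)^{d-1}$. The whole sphere has area $dV_d\le2dV_{d-1}$, because the ball fits in a cylinder of height 2. This gives the first claim.

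Taking $\mu=1$ in (4) shows that a sample with $J=j$ and $\|\epsilon\|^2\le\lambda^2/2$ lies in cap $j$. Markov's inequality, with $E[\|\epsilon\|^2\mid J]=d\sigma^2$, gives the second claim. $\square$

### 7.2 Part II: Weights and bias during training

***Proof of Lemma 2.*** For $i\ne j$, the triangle inequality for angles puts the angle between $u$ and $w_i^*$ within $2\arcsin\lambda$ of $\pi/2$. Hence

$$|\langle u,w_i^*\rangle|\le2\lambda\sqrt{1-\lambda^2}<\frac m{4k}.$$

Also $\|\epsilon\|<m/(6k)\le m/c^2$. It follows that

$$\langle u,x\rangle<\frac{5m}{12k}\quad\text{if }J\ne j,\qquad\qquad \langle u,x\rangle>(1-c^{-2})m\quad\text{if }J=j.$$

Averaging over the items gives $3m/(4k)\le\langle u,Ex\rangle\le m$. Since $1-c^{-2}\ge5/9$, both choices of $\rho$ lie in $[\,5m/(12k),\,(1-c^{-2})m\,]$. $\square$

***Proof of Lemma 3.*** Consider a time $t<\tau$ and drop time indices where possible. Let

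$$m=\langle u,w^*\rangle,\qquad v=w^*-mu .$$

Then $v\perp u$ and $\|v\|^2=\langle v,w^*\rangle=\Delta_t<\lambda^2$. Taking $\mu=m$ in (4) gives the key inequality

$$\Delta(u+\eta_th,\,w^*)\le\|v-m\eta_th\|^2=\Delta_t+\xi_t,\qquad \xi_t:=-2m\eta_t\langle v,h\rangle+m^2\eta_t^2\|h\|^2.\tag{7}$$

We show inductively that Lemma 2 applies at every $t<\tau$. It applies at $t=0$. Suppose it applies at time $t$. Then $h=0$ unless $J_t=j$, so consider a sample $x=w^*+\epsilon$ with $J_t=j$. Note that $\|x\|\le13/12$.

*Case $t=0$.* Since $0<\alpha<\langle u,x\rangle$, formula (6) gives $\|h\|\le2c^2\|x\|^2\le3c^2$. By (5) and (7),

$$\Delta_1\le\lambda^2/2+6\lambda\kappa+9\kappa^2\le\lambda^2/2+\kappa .$$

*Case $t\ge1$.* The neuron fired exactly on $J=j$ at the previous step, so $\rho=(1-c^{-2})m$. Thus $\alpha=m/c^2+\langle u,\epsilon\rangle$, and (6) becomes

$$h=\Big(\frac m{c^2}+(2-c^2)\langle u,\epsilon\rangle\Big)x-c^2\alpha^2u .\tag{8}$$

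As $\|\epsilon\|\le c^{-2}$, the coefficient of $x$ has absolute value at most 1, and $c^2\alpha^2\le4/c^2\le16/9$. So $\|h\|\le3$, and $|\xi_t|\le6\lambda\eta_t+9\eta_t^2\le7\lambda\eta_t$. Orthogonality of $v$ and $u$ removes both the last term of (8) and the contribution of the noise:

$$\begin{aligned}E_t[\langle v,h\rangle\mid J_t=j]&=E_t\Big[\Big(\frac m{c^2}+(2-c^2)\langle u,\epsilon\rangle\Big)\big(\Delta_t+\langle v,\epsilon\rangle\big)\,\Big|\,J_t=j\Big]\\&=\frac{m\Delta_t}{c^2}+(2-c^2)\sigma^2\langle u,v\rangle=\frac{m\Delta_t}{c^2}.\end{aligned}$$

Using $\Pr(J_t=j)=1/k$ and $m^2>1-\lambda^2$, we obtain

$$E_t\xi_t\le-\frac{2m^2\eta_t\Delta_t}{kc^2}+\frac{9\eta_t^2}k\le-\frac{\beta\Delta_t}{t_o+t}+5\eta_t^2 .$$

In both cases $\|\eta_th\|\le3\kappa<m$. Hence the update is defined and $\langle u^{t+1},w^*\rangle>0$. Exact firing makes the next threshold $(1-c^{-2})\langle u^{t+1},w^*\rangle$. So Lemma 2 applies at time $t+1$ whenever $t+1<\tau$, which completes the induction. $\square$

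### 7.3 Part III: Convergence

***Proof of Lemma 4.*** Let $\theta=k/(200\kappa)$ and $X_t=\exp(\theta\Delta_{\min\{t,\tau\}})$. For $1\le t<\tau$, Lemma 3 and (5) give $|\theta\xi_t|\le7k\lambda/200\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$E_te^{\theta\xi_t}\le\exp\big\{\theta\,(5+49\theta\lambda^2/k)\,\eta_t^2\big\}.$$

The process $X_t$ is constant from time $\tau$ on, so $E_tX_{t+1}$ is always at most $X_t$ times this factor. Iterating from $t=1$ and using (5),

$$EX_t\le\exp\Big\{\theta\Big(\frac{\lambda^2}2+6\kappa+\frac{49\lambda^2}{200}\Big)\Big\}\le e^{4\theta\lambda^2/5}.$$

If $\tau\le t$, then $X_t\ge e^{\theta\lambda^2}$. Markov's inequality gives $\Pr(\tau\le t)\le e^{-\theta\lambda^2/5}$. Let $t\to\infty$. $\square$

***Proof of Lemma 5.*** Write $y_t=E[\Delta_t1_{\{\tau>t\}}]$ and $T=t_o+t$. Convexity gives $1-\beta/T\le(T/(T+1))^\beta$. Clearly $y_0\le R_0$. By (5) and Lemma 3,

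$$R_1\ge(1-\kappa)\lambda^2/2+2\kappa\ge y_1 .$$

For $t\ge1$, we have $\{\tau>t+1\}\subseteq\{\tau>t\}$ and $\Delta_{t+1}\ge0$. So Lemma 3 gives $y_{t+1}\le(1-\beta/T)y_t+5c'^2/T^2$, where $1-\beta/T\ge0$. The claim follows by induction, because $K\beta-5\ge K$ implies

$$\Big(1-\frac\beta T\Big)\frac KT+\frac5{T^2}\le\frac KT-\frac K{T^2}\le\frac K{T+1}.\qquad\square$$

This completes the proof of Theorem 1.

### 7.4 The shared residual and the counterexamples

***Proof of Corollary 1.*** The caps are disjoint, so when $n=k$ every row is one of the chosen rows. On $F$, exactly one neuron fires at each step. The two residuals then agree, and by induction the two algorithms have the same trajectory on $F$.

If $\|\epsilon\|\le\lambda/\sqrt2$, every sample lies in the cap of its item. Two vectors in the same cap have cosine at least $\cos(2\arcsin\lambda)>\frac12$. Two vectors in different caps have cosine at most $\sin(3\arcsin\lambda)<\frac12$. The scan therefore keeps exactly one sample from each item it meets. It misses some item with probability at most $ke^{-N/k}$. $\square$

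***Proof of Proposition 1.*** In (i)–(iii), take $\epsilon=0$ and Gaussian initialization, and condition on success. Fix $c'$ and let $t_o$ be large, as (2) allows. On the events considered, every row starts in a cap. Step 0 then has exact firing by Lemma 2, and moves each row by $O(1/t_o)$.

For (i) and (ii), take

$$d=k=2,\quad c^2=12,\quad \lambda=\tfrac1{16},\quad w_1^*=(1,0),\quad w_2^*=(-\lambda,\sqrt{1-\lambda^2}).$$

In each case we exhibit a nonempty open set of successful configurations from which $\Theta_t$ stays above a positive constant. The matrix $W^1$ lies in that set with probability at least some $p_0>0$, uniformly in large $t_o$. For $\delta<p_0$, this rules out any bound on $E[\Theta_t\mid F^t]$ that tends to zero.

**(i) Shared residual.** Let $n=3$. At time 1, let $u_3$ be inside the second cap, and let

$$u_1=(\cos\varphi_1,\sin\varphi_1),\qquad u_2=(\cos\varphi_2,-\sin\varphi_2),$$

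with $0.005<\varphi_1<0.01$ and $0.04<\varphi_2<0.044$. These two rows lie in the first cap. We claim that neither angle ever decreases, that $u_3$ stays in its cap, and that always

$$\varphi_2-\varphi_1>0.03,\qquad \varphi_1+\varphi_2<\pi/2 .$$

These conditions keep the firing exact. Put $m_s=\cos\varphi_s>0$, so that the first two thresholds are $\frac{11}{12}m_s$ and both neurons fire on $w_1^*$. Neither fires on $w_2^*$: we have $\langle u_2,w_2^*\rangle<0$, and $\varphi_1<\pi/4-0.015$ gives

$$\langle u_1,w_2^*\rangle\le(\tan\varphi_1-\lambda)m_1<0.91\,m_1 .$$

By Lemma 2, the third neuron fires only on $w_2^*$. It fires alone, so it moves toward that item as computed in (iii) below.

On the sample $w_1^*$, the residual is $r=w_1^*-m_1u_1-m_2u_2$, and $h_s=\langle r,u_s\rangle w_1^*+c^{-2}m_sr$. Put $p=\cos(\varphi_1+\varphi_2)>0$. For $s=1,2$, the component of $h_s$ along $u_s$ is $-D$, where $D=(1+c^{-2})pm_1m_2$. The components in the directions of increasing $\varphi_s$ are

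$$A_1=p\,(m_2\sin\varphi_1+c^{-2}m_1\sin\varphi_2),\qquad A_2=p\,(m_1\sin\varphi_2+c^{-2}m_2\sin\varphi_1).$$

They satisfy $0\le A_1\le A_2\le p$. The angle $\varphi_s$ increases by $\arctan(\eta_tA_s/(1-\eta_tD))\in[0,2\eta_tp]$. So $\varphi_2-\varphi_1$ does not decrease, and the sum grows by at most $4\eta_tp<\pi/2-\varphi_1-\varphi_2$. This proves the claim, and hence $\Theta_t\ge\frac12\sin^2(0.005)$ for all $t\ge1$.

**(ii) Unnormalized bias.** Let $n=2$. Put each row at a small positive angle from its item, on the side facing away from the other item. While this angle $\varphi$ is below $\pi/2$, the row has negative inner product with the other item. With $m=\cos\varphi$, the printed rule gives $\rho=\frac{11}{24}m$. So the firing stays exact, and the two residuals agree.

On the row's own item, $\alpha=\frac{13}{24}m$, and (6) gives

$$h=-\tfrac{119}{24}\,m\,w^*-12\alpha^2u .$$

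The coefficient of $w^*$ is negative, so $\varphi$ increases. The increase is $O(\eta_t\cos\varphi)$, so $\varphi$ stays below $\pi/2$. Neither row ever gets closer to the line of its own item.

A row also cannot approach the line of the other item. The row starting near $w_1^*$ has polar angle in $(-\pi/2,0)$, whereas $-w_2^*$ has polar angle $-\pi/2+\arcsin\lambda$, so we must check that it passes this direction rather than converging to it. Almost surely the step sizes on the row's own samples have infinite sum, since their partial sums have divergent mean and bounded variance. Each such sample increases $\varphi$ by at least a constant times $\eta_t\sin\varphi\cos\varphi$. Hence $\varphi\to\pi/2$, and by symmetry the same holds for the second row. Thus $\Theta_t\to\lambda^2$ almost surely on this set. In this example the lower bound on $\Theta_t$ therefore holds from some time on, which suffices: by Fatou's lemma, $\liminf_tE[\Theta_t\mid F^t]\ge(p_0-\delta)\lambda^2/2$.

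**(iii) Step size.** Take any admissible $k,c,\lambda$ and $n=k$. By (8), after step 0 a sample of a row's own item gives $h=mv/c^2$. It reduces the angle $\varphi$ to that item by

$$\arctan(\eta_t\cos\varphi\sin\varphi/c^2)\in[0,\ \eta_t\varphi/c^2].$$

Every row thus stays near its item. Let $\varphi^t$ be the angle for item 1, so that $\Theta_t\ge\frac1k\sin^2\varphi^t$. Using $\ln(1-y)\ge-y-y^2$ on $[0,\frac12]$,

$$\varphi^t\ge\varphi^1e^{-S_t/c^2-\kappa},\qquad S_t=\sum_{1\le i<t}\eta_i1_{\{J_i=1\}} .$$

The sum $S_t$ has mean at most $\frac{c'}k\ln\frac{t_o+t}{t_o}$ and variance at most $\kappa$. By Chebyshev's inequality it exceeds its mean by more than 1 with probability at most $\frac14$. Also, $\varphi^1$ exceeds a fixed positive constant with probability at least $\frac34$. So with probability at least $\frac12$,

$$\Theta_t\ge C\Big(\frac{t_o}{t_o+t}\Big)^{\gamma},\qquad\gamma=\frac{2c'}{kc^2},$$

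where $C>0$ does not depend on $t$ or $t_o$. For $\delta=\frac14$, any admissible $F^t$ makes $E[\Theta_t\mid F^t]$ at least a quarter of this quantity.

If $\gamma<1$, this is not $O(1/t)$. If $\gamma<4$, fix an integer $L$ with $CL^{-\gamma}/4>\lambda^2L^{-4}/2$, put $t=(L-1)t_o$, and let $t_o\to\infty$ through the integers. The right side of (3) tends to $\lambda^2L^{-4}/2$, so (3) fails.

**(iv) Gaussian initialization.** Fix $k=2$ and $d\ge3$. Let $\lambda\to0$ with $n=\lceil\lambda^{2-d}\rceil$. A cap has probability $O(\lambda^{d-1})$, so success has probability $O(\lambda)$. The printed bound tends to 1.

**(v) Data initialization.** Take $d=k=2$, $\lambda=\frac1{20}$, $w_1^*=(1,0)$ and $w_2^*=(\lambda,\sqrt{1-\lambda^2})$. Let $\epsilon$ be uniform on $\{-\lambda,\lambda\}^2$. Both noise assumptions of [D18] hold:

$$\sigma^2=\lambda^2\le\frac{\lambda}{4\sqrt2},\qquad \|\epsilon\|=\sqrt2\,\lambda\le\frac{\sqrt{1-\lambda^2}}{12}.$$

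Every sample has $\|x\|^2<2$ and a second coordinate of absolute value at least $\lambda$. Hence $\Delta(x,w_1^*)>\lambda^2/2$, and success has probability zero at every width. The printed bound tends to 1 as $n\to\infty$. $\square$
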